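\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Monotonicity and the pro-rata index: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~{n}os and Moreno-Ternero characterize the pro-rata index for music streaming by additivity, pairwise homogeneity, and either reciprocal artist monotonicity with anonymity on users, or total artist monotonicity. We give one short, self-contained proof of both characterizations. For a fixed set of artists, they determine the index up to a positive factor. The first needs at least three artists and the second at least two, and we show that neither bound can be lowered. We also shorten the proofs of the companion results for the Shapley and egalitarian indices.
\end{abstract}

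\section{Introduction}

A music streaming platform sells access to a whole catalogue for a flat fee, and must then decide how much of the proceeds each artist has earned. The usual answers are the \textbf{pro-rata} method, which pays the same for every stream, and the \textbf{user-centric} method, which splits each fee according to the listening of the user who paid it (e.g., Alaei et al., 2022).

Berganti\~{n}os and Moreno-Ternero (2025a) describe such methods by popularity \textbf{indices}, which turn the matrix of streams into a score for each artist. Indices have since been characterized in many ways (e.g., Berganti\~{n}os and Moreno-Ternero, 2025b, 2026a; Gon\c{c}alves-Dosantos et al., 2025). Berganti\~{n}os and Moreno-Ternero (2026b), henceforth BM, do so with \textit{monotonicity} axioms, which prescribe the direction in which scores move when streams change. Their leading result (Theorem 1 in BM) is that \textit{additivity} and \textit{pairwise homogeneity} single out the pro-rata index when combined with either $(a)$ \textit{reciprocal artist monotonicity} and \textit{anonymity on users}, or $(b)$ \textit{total artist monotonicity}.

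The proof in BM, the only one we know of, starts from an earlier theorem that represents the index by weights depending on users and their profiles. It then shows that the weights are constant. For $(b)$, this takes eight auxiliary matrices, a comparison of weights across artists and users, and an induction on the number of streams.

We give a proof with no representation theorem, no weights and no induction on streams. We show that, under either set of axioms, what a user contributes to an artist depends only on how often that user streamed that artist. For $(b)$, this takes a single comparison between two problems with two users. Pairwise homogeneity then makes the contribution linear in one line.

BM state their theorem without mentioning the number of artists, although their proof of $(a)$ selects three distinct ones. We prove $(a)$ for three or more artists and $(b)$ for two or more, with a positive factor that may depend on the set of artists. Remark \ref{sharp} shows that these are all the cases in which the statements are true, and that the dependence cannot be removed.

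Several ingredients come from earlier work. Applying reciprocal artist monotonicity at two different artists, and handing all the streams of an artist to one user, are both devices from the proof in BM. Our intermediate property is the \textit{user independence} of Berganti\~{n}os and Moreno-Ternero (2026a). That it leads to pro-rata is essentially the characterization by \textit{equal individual impact of similar users} in Berganti\~{n}os and Moreno-Ternero (2025a), and we prove this step rather than quote it. Our contribution is to see that the two devices give user independence directly, so that the rest of the original argument can be dropped.

Section 2 sets out the model and the axioms. Section 3 contains the proof, followed by brief proofs of the characterizations of the Shapley and egalitarian indices in BM. Section 4 records what our argument yields without pairwise homogeneity, and Section 5 concludes.

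\section{Streaming problems}

Let $N$ be a finite set of $n$ artists. No axiom below compares different sets of artists, so we keep $N$ fixed. If $N$ is allowed to vary, as in BM, the results apply to each $N$ separately. Potential users are the positive integers.

A \textbf{profile} is a nonzero vector $x\in\{0,1,2,\dots\}^N$. A \textbf{streaming problem} $(N,M,t)$ consists of a finite set $M$ of $m\geq 1$ users and a matrix $t=(t_{ij})_{i\in N,j\in M}$ whose columns $t_{.j}$ are profiles. The entry $t_{ij}$ counts the streams of artist $i$ by user $j$. We write $t_{i.}$ for row $i$ and $T_i$ for its sum. Inequalities between vectors or matrices are entrywise.

An \textbf{index} $I$ assigns a nonzero vector $I(N,M,t)\in\mathbb{R}_+^N$ to each problem. The revenue $m$ is shared in proportion to this vector, so rescaling an index does not affect the rewards. The \textbf{pro-rata}, \textbf{user-centric}, \textbf{Shapley} and \textbf{egalitarian} indices are, respectively,
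\[
P_i=T_i,\qquad
U_i=\sum_{j\in M}\frac{t_{ij}}{\sum_{k\in N}t_{kj}},\qquad
Sh_i=\sum_{j\in M:\,i\in L^j}\frac{1}{|L^j|},\qquad
E_i=\frac{m}{n},
\]
where $L^j=\{k\in N:t_{kj}>0\}$ is the list of user $j$.

We write $I(j,x)$ for $I(N,\{j\},x)$, the index when $j$ is the only user and has profile $x$. The profile $e_i$ consists of one stream of artist $i$ and nothing else.

\subsection{Monotonicity axioms}

The five axioms in this subsection are due to BM. Each concerns two problems $(N,M,t)$ and $(N,M,t')$ with the same users, whose indices we abbreviate to $I(t)$ and $I(t')$. Only the first two are needed for the pro-rata index.

\medskip
\textbf{Reciprocal artist monotonicity.} If $t\geq t'$ and $t_{h.}=t'_{h.}$, then $I_h(t)\leq I_h(t')$ and $I_k(t)\geq I_k(t')$ for all $k\neq h$. We call this applying the axiom \textit{at} $h$.

\textbf{Total artist monotonicity.} If $T_i\geq T'_i$ and $T_k=T'_k$ for all $k\neq i$, then $I_i(t)\geq I_i(t')$ and $I_k(t)\leq I_k(t')$ for all $k\neq i$.

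\textbf{Artist monotonicity.} If $t\geq t'$ and the matrices agree outside row $i$, then $I_i(t)\geq I_i(t')$ and $I_k(t)\leq I_k(t')$ for all $k\neq i$.

\textbf{Overall monotonicity.} If $t\geq t'$, then $I(t)\geq I(t')$.

\textbf{User monotonicity.} If $t\geq t'$ and the matrices agree outside column $j$, then $I_i(t)\geq I_i(t')$ whenever $t_{ij}>0$.

\subsection{Extra axioms}

The next four axioms appear in the argument for the pro-rata index.

\medskip
\textbf{Additivity.} If $M$ is partitioned into nonempty sets $M^1$ and $M^2$, with corresponding submatrices $t^1$ and $t^2$, then $I(N,M,t)=I(N,M^1,t^1)+I(N,M^2,t^2)$. Equivalently, $I(N,M,t)=\sum_{j\in M}I(j,t_{.j})$ in every problem.

\textbf{Pairwise homogeneity.} If $t_{i.}=\lambda t_{k.}$ with $\lambda\geq 0$, then $I_i(t)=\lambda I_k(t)$.

\textbf{Anonymity on users.} Renaming the users, through a bijection from $M$ onto any set of $m$ users, leaves the index unchanged.

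\textbf{Null artist.} If $T_i=0$, then $I_i(t)=0$.

\medskip
Null artist is the case $\lambda=0$ of pairwise homogeneity. The remaining axioms are used for the other two indices.

\medskip
\textbf{Symmetry.} If $t_{i.}=t_{k.}$, then $I_i(t)=I_k(t)$.

\textbf{Budget balance.} In every problem, $\sum_{i\in N}I_i(t)=m$.

\textbf{Non-unilateral manipulability.} If $t\geq t'$, and the matrices agree outside row $i$ and have the same zero entries, then $I_i(t)\leq I_i(t')$.

\section{Characterizations of specific indices}

\subsection{The pro-rata index}

\begin{theorem}[BM, Theorem 1]\label{prorata}
\leavevmode

$(a)$ Let $n\geq 3$. An index satisfies additivity, pairwise homogeneity, reciprocal artist monotonicity and anonymity on users if and only if it equals $cP$ for some $c>0$.

$(b)$ Let $n\geq 2$. An index satisfies additivity, pairwise homogeneity and total artist monotonicity if and only if it equals $cP$ for some $c>0$.
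\end{theorem}

\begin{proof}
The index $cP$ is clearly additive, pairwise homogeneous and anonymous. It satisfies both monotonicity axioms because $cP_i$ is an increasing function of $T_i$ alone.

Conversely, let $I$ satisfy either set of axioms. It suffices to find functions $g_i$ such that
\begin{equation}\label{key}
I_i(j,x)=g_i(x_i)\quad\text{for every artist $i$, user $j$ and profile $x$.}
\end{equation}
Indeed, for $i\neq k$ and any integer $a\geq 0$, \textit{pairwise homogeneity} at the profile $ae_i+e_k$ then reads
\[
g_i(a)=a\,g_k(1).
\]
The case $a=1$ shows that the numbers $g_k(1)$ have a common value $c$. Hence $g_i(a)=ca$, and \textit{additivity} gives $I=cP$. As $I$ is nonzero, $c>0$. We now prove \eqref{key}.

\medskip
$(a)$ Raise one coordinate $x_k$ with $k\neq i$, and let $h$ be a third artist. By \textit{reciprocal artist monotonicity} at $i$, the value $I_i(j,x)$ does not rise. By the same axiom at $h$, it does not fall. So two profiles that differ only in a coordinate other than $i$ give $i$ the same index. We may therefore reset all those coordinates to $1$, one at a time, without changing $I_i(j,x)$. Thus $I_i(j,x)$ depends on $x$ only through $x_i$. By \textit{anonymity on users}, it does not depend on $j$.

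\medskip
$(b)$ Let $a=x_i$. If $a=0$, then $I_i(j,x)=0$ by \textit{null artist}. Otherwise, take an artist $k\neq i$ and a user $l\neq j$, and consider the two problems in which users $j$ and $l$ have the profiles
\[
(x,\ e_k)\qquad\text{and}\qquad (x-ae_i+e_k,\ ae_i).
\]
Every artist has the same total in both problems, so \textit{total artist monotonicity}, used in both directions, gives $i$ the same index in both. By \textit{additivity} and \textit{null artist}, this equality is
\[
I_i(j,x)=I_i(l,ae_i).
\]
Given any user $j'$ and profile $x'$ with $x'_i=a$, choose $l\notin\{j,j'\}$. Then $I_i(j,x)=I_i(l,ae_i)=I_i(j',x')$, which is \eqref{key}.
\end{proof}

\begin{remark}\label{sharp}
The qualifications in Theorem \ref{prorata} are necessary.

If $n=2$, the user-centric index satisfies all the axioms in $(a)$. It is additive, pairwise homogeneous and anonymous, and raising one row weakly raises the index of that artist and weakly lowers that of the other. Yet, for two users with profiles $e_1$ and $3e_2$, it yields the rewards $(1,1)$, whereas pro-rata yields $(1/2,3/2)$.

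If $n=1$, the index $U_1=m$ satisfies the axioms in $(a)$ and $(b)$ and is not a constant multiple of $P$. This case is irrelevant for rewards, since the only artist always receives $m$.

Finally, if $N$ varies, the index $|N|P$ satisfies the axioms in $(a)$ and $(b)$. So $c$ must be allowed to depend on $N$.
\end{remark}

\subsection{The Shapley index}

For the other two characterizations we follow BM in raising streams to a common level. The saving here is modest: we keep track of one inequality only, and budget balance turns it into an equality at the end.

\begin{theorem}[BM, Theorem 2]
The Shapley index is the only index satisfying additivity, symmetry, budget balance, null artist, non-unilateral manipulability and artist monotonicity.
\end{theorem}

\begin{proof}
The first four axioms are immediate for $Sh$. The last two hold because $Sh$ depends only on the lists, and raising row $i$ can only add $i$ to some of them.

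Conversely, let $I$ satisfy the axioms, let user $j$ have profile $x$ and list $L$, and let $i\in L$. Raise the coordinates in $L$ to $\max_k x_k$, one at a time. No step increases $I_i$, by \textit{non-unilateral manipulability} when coordinate $i$ is raised and by \textit{artist monotonicity} otherwise. The final value of $I_i$ is $1/|L|$, by \textit{symmetry}, \textit{null artist} and \textit{budget balance}. Hence $I(j,x)\geq Sh(j,x)$. Both vectors add up to $1$, so they are equal, and \textit{additivity} gives $I=Sh$.
\end{proof}

\subsection{The egalitarian index}

\begin{theorem}[BM, Theorem 3]
The egalitarian index is the only index satisfying symmetry, budget balance and any one of the following: $(a)$ overall monotonicity; $(b)$ user monotonicity; $(c)$ reciprocal artist monotonicity, provided that $n\geq 3$.
\end{theorem}

\begin{proof}
Clearly, $E$ satisfies all these axioms. Conversely, given $t$, let $\bar t$ be the matrix with every entry equal to the largest entry of $t$. By \textit{symmetry} and \textit{budget balance}, $I(\bar t)=E(t)$. As $I(t)$ and $I(\bar t)$ both add up to $m$, it suffices to show that $I(t)\leq I(\bar t)$.

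In $(a)$, this is the axiom. In $(b)$, pass from $t$ to $\bar t$ column by column. Each new column is strictly positive, so no artist's index falls. In $(c)$, pass from $t$ to $\bar t$ row by row. When row $k$ is raised, no $I_i$ falls, by the axiom at an artist $h\notin\{i,k\}$.
\end{proof}

The user-centric index shows, as in Remark \ref{sharp}, that $(c)$ fails for $n=2$.

\section{Characterizations of families of indices}

Our derivation of \eqref{key} uses pairwise homogeneity only through null artist. It therefore applies to the \textit{decomposable} indices of Berganti\~{n}os and Moreno-Ternero (2026a), namely, those satisfying additivity and null artist. Theorem 4 in BM describes the monotonic members of this family by systems of inequalities. Two of these subfamilies can now be written explicitly.

\begin{theorem}
\leavevmode

$(a)$ Let $n\geq 3$. An index satisfies additivity, null artist and reciprocal artist monotonicity if and only if it has the form $I_i=\sum_{j\in M}g_{ij}(t_{ij})$, where each $g_{ij}$ is nondecreasing and vanishes exactly at $0$.

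$(b)$ Let $n\geq 2$. An index satisfies additivity, null artist and total artist monotonicity if and only if it has the form $I_i=c_iT_i$, with constants $c_i>0$.
\end{theorem}

\begin{proof}
Indices of these forms clearly satisfy the axioms. For the converses, note that $I_i(j,e_i)>0$, since $I(j,e_i)$ is nonzero and all other artists are null.

$(a)$ The proof of Theorem \ref{prorata}$(a)$, before anonymity is used, gives $I_i(j,x)=g_{ij}(x_i)$. We have $g_{ij}(0)=0<g_{ij}(1)$, and $g_{ij}$ is nondecreasing by \textit{reciprocal artist monotonicity} at any $h\neq i$. \textit{Additivity} gives the formula.

$(b)$ The proof of Theorem \ref{prorata}$(b)$ gives \eqref{key}, with $g_i(0)=0<g_i(1)$. For $k\neq i$ and $a\geq 0$, the two-user problems with profiles $((a+1)e_i,\ e_k)$ and $(ae_i+e_k,\ e_i)$ have the same totals. Hence $g_i(a+1)=g_i(a)+g_i(1)$, so $g_i(a)=a\,g_i(1)$. \textit{Additivity} gives the formula with $c_i=g_i(1)$.
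\end{proof}

\section{Conclusions}

The two monotonicity characterizations of the pro-rata index hold for the same reason. Among decomposable indices, reciprocal artist monotonicity with anonymity on users (for $n\geq 3$) and total artist monotonicity (for $n\geq 2$) each make a user's contribution to an artist a function of a single stream count. Pairwise homogeneity then measures that count against one stream of another artist, which forces all streams to have the same value.

\end{document}
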